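# EXISTENCE OF EFFICIENT SOLUTIONS IN SEMIALGEBRAIC INFINITE HORIZON OPTIMIZATION UNDER GENERIC DYNAMICS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study deterministic, discrete time, infinite horizon optimization with time-varying data and possibly divergent total costs. A feasible solution is *efficient* if it reaches each of its states at least cost. Efficient solutions are known to exist when the mappings from controls to states are open. This hypothesis can fail, even after perturbation, when continuous and discrete controls are mixed. We show that it is generically unnecessary for problems with states in $\mathbb R^d$, compact semialgebraic constraints and continuous semialgebraic transitions. Compose the transition with an affine mapping in each of infinitely many periods. For almost every choice of these mappings, an efficient solution exists for every feasible initial state and every sequence of continuous costs. Moreover, each limit of finite horizon optima has the same state as some efficient solution in all but finitely many of the perturbed periods. Translations alone suffice for existence when $d=1$, but not when $d=2$. As an application, a feasible single product capacitated lot sizing problem with set-up costs has an efficient plan for almost every demand sequence, but not for every one.

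*2020 Mathematics Subject Classification.* Primary 90C39, Secondary 49J21, 14P10, 90B30.

*Key words and phrases.* efficient solutions, finite optimality, general position, abnormal multipliers, lot sizing.

## 1. Introduction

We study a deterministic dynamic program over an infinite horizon whose constraints, dynamics and costs may change from period to period. When total costs diverge, some other criterion has to replace least total cost; see [4] for a survey. One of the least demanding is *efficiency*, introduced by Halkin [7] as finite optimality. It asks only that a solution reach each of its states as cheaply as possible. If a problem has no efficient solution, then every plan can be made strictly cheaper by changing finitely many decisions.

Efficient solutions exist when actions and states are discrete [12,13]. For general compact action spaces, Schochetman and Smith [14] proved existence when the mappings from controls to states are open. Openness ensures that a cheap way of reaching a state can be adjusted to reach all nearby feasible states, so that efficiency passes to limits. It is easily lost when continuous and discrete decisions occur together. A cheap mode of production running at full capacity, for instance, cannot be adjusted upward. No small change in the dynamics need restore openness (Example 2.3). Nor can the hypothesis simply be dropped, since classical capacitated lot sizing may have no efficient solution (Theorem 4.2).

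In this paper, we show that for semialgebraic constraints and transitions, non-existence requires algebraic coincidences among the coefficients of the dynamics. Let the states lie in $\mathbb R^d$, let each period have a compact semialgebraic constraint set, and write the state equation as

$$s_j=A_j\,g_j(s_{j-1},y_j)+b_j,$$

with $g_j$ continuous and semialgebraic. Suppose that, over some infinite set of periods, the entries of the $A_j$ and $b_j$ are algebraically independent over the coefficients of the constraints and of the remaining dynamics. This holds for almost every perturbation, however small and however infrequent. We prove that an efficient solution then exists for *every* feasible initial state and *all* continuous costs. It is obtained from any limit of finite horizon optima by re-optimizing over finite blocks of periods (Theorem 3.6). For $d=1$, generic $b_j$ suffice for existence (Theorem 3.7). For $d=2$ they do not (Example 3.8).

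No openness, reachability or convexity is assumed, and the costs need not be semialgebraic or uniformly bounded. The framework includes bounded mixed-integer linear and polynomial constraints, whose size may grow arbitrarily with time. Our results complement those of [14], which allow arbitrary compact metric spaces. They make no assertion about non-generic dynamics, such as stationary dynamics.

The proof has two parts. We show that any strategy which improves on a limit of finite horizon optima carries a non-zero abnormal multiplier over the whole infinite horizon. We also show that all strategies which carry such a multiplier and rejoin a given trajectory must do so by one common date.

Several ingredients have precedents. The link between cost gaps and abnormal multipliers is familiar in finite horizon control [11], and our penalty argument is of the kind used to prove the extremal principle [10]. Dimension counts for normal bundles underlie the generic results of [6] on finite dimensional semialgebraic programs. Our count follows the idea of Kleiman's transversality theorem [8]. Derivations are a classical way of exploiting algebraic independence [2,9]. In continuous time, Agrachev and Lee [1] obtain infinite horizon results from continuity of the least cost function, and Chitour, Jean and Trélat [5] exclude singular minimizers for generic control-affine systems with enough controls and a fixed cost. In our setting, both discontinuities and abnormal multipliers survive perturbation.

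Section 2 describes the model and defines general position. Section 3 contains the existence theorems. Section 4 treats production planning with set-ups.

## 2. Problem Formulation

Decisions are made in periods $j=1,2,\dots$, starting from a state $s_0\in\mathbb R^d$. Recall that a set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. We assume throughout that, for each $j$:

- $D_j\subseteq\mathbb R^d\times\mathbb R^{m_j}$, the set of admissible state-action pairs, is compact and semialgebraic;
- $g_j:D_j\to\mathbb R^d$, the *nominal transition function*, is continuous and semialgebraic;
- $A_j$ is a real $d\times d$ matrix and $b_j\in\mathbb R^d$;
- $c_j:D_j\to\mathbb R$, the cost function, is continuous.

A strategy $y=(y_1,y_2,\dots)$ generates *outputs* and *states* by

$$u_j(y)=g_j(s_{j-1}(y),y_j),\qquad s_j(y)=A_ju_j(y)+b_j,\qquad s_0(y)=s_0.$$

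It is *feasible through period $N$* if $(s_{j-1}(y),y_j)\in D_j$ for $j\le N$. Let $F_N$ be the compact set of all such $(y_1,\dots,y_N)$. The state mapping $\sigma_N:F_N\to\mathbb R^d$, given by $\sigma_N(y)=s_N(y)$, is continuous and semialgebraic.

Let $X$ be the set of strategies feasible through every period. We call $s_0$ *feasible* if $X\ne\emptyset$. Unlike [14], we allow states with no feasible continuation. Deleting them would affect neither $X$ nor efficiency.

For $y$ feasible through period $N$, and $s\in\sigma_N(F_N)$, put

$$C_N(y)=\sum_{j=1}^Nc_j(s_{j-1}(y),y_j),\qquad Q_N(s)=\min\{C_N(z):z\in F_N,\ s_N(z)=s\},$$

and let $\Delta_N(y)=C_N(y)-Q_N(s_N(y))$. By the principle of optimality, $\Delta_N(y)$ is non-negative and non-decreasing in $N$.

**Efficiency.** A strategy $x\in X$ is *efficient* if $\Delta_N(x)=0$ for all $N$, or equivalently for infinitely many $N$. The set of efficient strategies is denoted by $X^e$.

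We call $x\in X$ a *limit strategy* if there are $N_n\to\infty$ and $x^n\in F_{N_n}$ such that $x^n_j\to x_j$ for each $j$, and $\Delta_L(x^n)\to0$ for each $L$.

**2.1 Lemma.** *Every componentwise limit of finite horizon optima, with horizons tending to infinity and with any terminal costs or terminal constraints, is a limit strategy. If $X\neq\emptyset$, then a limit strategy exists.*

*Proof.* An $N$-horizon optimum has $\Delta_L=0$ for $L\le N$. A limit of such optima is feasible, since the $D_j$ are closed and the $g_j$ are continuous. If $X\ne\emptyset$, then each $C_N$ has a minimizer on $F_N$, and a diagonal subsequence of these minimizers converges. □

Fix a countable field $K_0\subseteq\mathbb R$ containing the coefficients of polynomials that define the graphs of all the $g_j$. For rational data we may take $K_0=\mathbb Q$. This field does not depend on the costs or on $s_0$.

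**General position.** Let $J$ be an infinite set of periods, with $A_j=I$ and $b_j=0$ for $j\notin J$. The dynamics are in *general position along $J$* if the entries of all the $A_j$ and $b_j$, $j\in J$, are algebraically independent over $K_0$. In particular, every $A_j$ is then invertible.

A statement about a countable family of real coefficients holds for *almost every* choice if it holds with probability one whenever each finite subfamily has a joint density. For example, the coefficients may be independent and uniform on arbitrarily short intervals.

**2.2 Lemma.** *For each infinite $J$, almost every choice of $(A_j,b_j)_{j\in J}$ puts the dynamics in general position along $J$.*

*Proof.* There are countably many non-zero polynomials over $K_0$ in these entries, and each vanishes with probability zero. □

General position does not imply openness.

**2.3 Example.** Let $d=1$. In period 1, choose $i\in\{0,1\}$ and $t\in[0,1+i]$, with output $t$ and cost $i$. In each period $j\ge2$ there is a single costless action, with output $s$ from any state $|s|\le3^j$.

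Suppose $|A_j-1|<1$ and $|b_j|<1$ for all $j$. Then every $(i,t)$ is feasible, and distinct values of $t$ never lead to the same state. No $\sigma_N$ is open onto its image, since openness fails at $(0,1)$. The efficient strategies are those with $i=0$ or $t>1$. Thus $X^e$ is not closed, and $(1,1)$ is a limit strategy which is not efficient.

For a field $K\subseteq\mathbb R$, a set is *$K$-semialgebraic* if it can be defined by polynomials with coefficients in $K$. We say that a problem is in *normal form* if $D_1\subseteq\{s_0\}\times\mathbb R^{m_1}$ and there is a real closed field $K\subseteq\mathbb R$ such that:

- the graph of every $g_j$ is $K$-semialgebraic;
- the entries of all the $A_j$ and $b_j$, $j\ge1$, are algebraically independent over $K$.

**2.4 Lemma.** *Suppose the dynamics are in general position along $J$, and let $s_0$ be arbitrary. There is a $k_0$ with the following property. Let $j_1<j_2<\cdots$ be the members of $J$ exceeding $k_0$, and let $j_0=0$. Merging the periods $j_{i-1}+1,\dots,j_i$ into one, for each $i$, gives a problem in normal form with the same feasible, efficient and limit strategies.*

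*Proof.* Let $\Theta_k$ be the set of entries of the $A_j$ and $b_j$ with $j\in J$ and $j\le k$. The transcendence degree of $K_0(\Theta_k,s_0)$ over $K_0(\Theta_k)$ is at most $d$ and is non-increasing in $k$. Hence it is constant from some $k_0$ on. By additivity of transcendence degree, the entries belonging to periods of $J$ beyond $k_0$ are algebraically independent over $K_0(\Theta_{k_0},s_0)$. They remain so over the real closed field $K$ of all real numbers algebraic over this field.

Restrict $D_1$ to the state $s_0$. The action in a merged period is the tuple of its original actions, its cost is their total cost, and its output is $u_{j_i}$. The new constraint sets are compact, and the new costs and nominal transitions are continuous. The new transitions have $K$-semialgebraic graphs by the Tarski–Seidenberg theorem. Feasibility is unchanged, and so are efficient and limit strategies, because $\Delta_N$ is monotone in $N$. □

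## 3. Existence of Efficient Optima in General Position

Until Theorem 3.6, we assume that the problem is in normal form. We use the following standard facts. For (F1)–(F4), which hold over any real closed field and transfer from $K$ to $\mathbb R$, see [3, Sections 2.2, 2.8, 5.2, 5.3, 9.3, 9.7]. For (F5), see [9, Chapter VIII].

**(F1)** Sets defined from $K$-semialgebraic sets by first order formulas, such as projections and closures, are $K$-semialgebraic.

**(F2)** The dimension of semialgebraic sets is monotone, additive over products, and invariant under semialgebraic bijections. If $E\ne\emptyset$, then $\dim(\overline E\setminus E)<\dim E$.

**(F3)** A compact $K$-semialgebraic set $W\subseteq\mathbb R^k$ has a Whitney stratification into finitely many $K$-semialgebraic $C^1$ manifolds. For such a stratification, the set
$$N(W)=\{(w,\nu):w\in W,\ \nu\text{ is normal at }w\text{ to the stratum containing }w\}$$
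is closed, by Whitney's condition (a). It is $K$-semialgebraic and has dimension at most $k$.

**(F4)** (Hardt's theorem.) Let $\sigma:F\to\mathbb R$ be continuous and semialgebraic. There is a finite set $Z$ such that, over each component interval of $\mathbb R\setminus Z$, the mapping $\sigma$ is topologically the projection of a product onto that interval.

**(F5)** By a *derivation* we mean an additive mapping $\partial:\mathbb R\to\mathbb R$ which vanishes on $K$ and satisfies $\partial(ab)=a\,\partial b+b\,\partial a$. Any assignment of real values to a family that is algebraically independent over $K$ extends to a derivation.

Derivations act on vectors and matrices entry by entry. They allow us to differentiate a single trajectory with respect to the coefficients of the dynamics.

**3.1 Lemma.** *Let $E\subseteq\mathbb R^k$ be $K$-semialgebraic and let $w\in E$.*

*(a) The transcendence degree of $K(w)$ over $K$ is at most $\dim E$.*

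*(b) If $E$ is a $C^1$ submanifold, then $\partial w$ is tangent to $E$ at $w$, for every derivation $\partial$.*

*Proof.* Order the coordinates so that $t=(w_1,\dots,w_r)$ is a transcendence basis of $K(w)$ over $K$. If $r=0$, then $w\in K^k$ and both claims are clear. Otherwise, no non-zero polynomial over $K$ vanishes at $t$. Hence every $K$-semialgebraic subset of $\mathbb R^r$ that contains $t$ contains a neighborhood of $t$. Applying this to the projection of $E$ proves (a).

For each $i>r$, the minimal polynomial of $w_i$ over $K(t)$ gives a polynomial $P_i$ over $K$ such that $w_i$ is a simple root of $P_i(t,\cdot)$. In a suitable small box around $w$ with rational vertices, the equations $P_i=0$ define the graph of a smooth function $\psi$ of the first $r$ coordinates.

The set of $t'$ with $(t',\psi(t'))\in E$ is $K$-semialgebraic and contains $t$, so it contains a neighborhood of $t$. Therefore $(v,D\psi(t)v)$ is tangent to $E$ at $w$ for every $v\in\mathbb R^r$. Applying $\partial$ to the equations $P_i(t,w_i)=0$ gives $\partial w=(\partial t,D\psi(t)\,\partial t)$. □

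Let $y\in X$. A *multiplier of $y$ through period $L$* is a sequence of row vectors $p_0=0,p_1,\dots,p_L\in\mathbb R^d$ such that

$$p_jA_j\,\partial u_j(y)=p_{j-1}\,\partial s_{j-1}(y)\tag{1}$$

for all $1\le j\le L$ and all derivations $\partial$. An infinite sequence satisfying this for every $L$ is a *multiplier* of $y$. The costs do not appear in (1), so these multipliers are abnormal in the sense of control theory.

To a pair $(y,p)$ we attach the $d\times(d+1)$ matrices

$$e_j(y,p)=p_j^{\mathsf T}\,\big(1,\ u_j(y)^{\mathsf T}\big).$$

The first column of $e_j(y,p)$ is $p_j^{\mathsf T}$. If $p_j\neq0$, the matrix also determines $u_j(y)$.

**3.2 Lemma.** *Let $y^1,\dots,y^r\in X$ have the same state at the end of period $L$, and let $p^i$ be a multiplier of $y^i$ through period $L$. If $\sum_ip^i_L=0$, then $\sum_ie_j(y^i,p^i)=0$ for all $j\le L$. In particular, a multiplier through period $L$ with $p_L=0$ is identically zero.*

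*Proof.* Apply a derivation to $s_j=A_ju_j+b_j$ and use (1). For any strategy and multiplier, this gives

$$p_j\,\partial s_j-p_{j-1}\,\partial s_{j-1}=p_j\big((\partial A_j)u_j+\partial b_j\big).$$

Sum over $j\le L$ and over $i$. Writing $s_L$ for the common state, we obtain

$$0=\Big(\sum_ip_L^i\Big)\partial s_L=\sum_{j=1}^L\sum_ip^i_j\big((\partial A_j)u_j(y^i)+\partial b_j\big).$$

By (F5), we may take $\partial$ equal to 1 on any one entry of $(A_j,b_j)$ and equal to 0 on all other entries, in all periods. The resulting equations say that each entry of $\sum_ie_j(y^i,p^i)$ is zero. □

We say that $y\in X$ *rejoins* $x\in X$ if $s_j(y)=s_j(x)$ for all large $j$.

**3.3 Lemma.** *For each $x\in X$ there is a period $T$ with the following property. If $y$ rejoins $x$ and $p$ is a non-zero multiplier of $y$, then $p_j\ne0$ and $s_j(y)=s_j(x)$ for all $j\ge T$.*

*Proof.* Consider the sequences $e(y,p)=(e_j(y,p))_{j\ge1}$, where $y$ rejoins $x$ and $p$ is a multiplier of $y$. If they are all zero, there is nothing to prove. Otherwise, let $e(y^1,p^1),\dots,e(y^r,p^r)$ be linearly independent. Choose $T$ so large that their restrictions to $j\le T$ are linearly independent, and that $s_j(y^i)=s_j(x)$ for all $i$ and all $j\ge T$.

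Suppose $\sum_i\alpha_ip^i_L=0$ for some $L\ge T$. Lemma 3.2, applied to the multipliers $\alpha_ip^i$, gives $\sum_i\alpha_ie_j(y^i,p^i)=0$ for $j\le L$. Hence $\alpha=0$. Thus $p^1_L,\dots,p^r_L$ are linearly independent for every $L\ge T$, and so $r\le d$.

We may therefore choose the family with $r$ maximal, and fix the corresponding $T$. Let $y$ and $p$ be as in the statement. Then $e(y,p)=\sum_i\alpha_ie(y^i,p^i)$ for some $\alpha\ne0$. For $j\ge T$, comparing first columns gives $p_j=\sum_i\alpha_ip^i_j\neq0$. Since $A_j$ is invertible, $u_j(y^i)=u_j(x)$ for each $i$. Hence

$$p_j^{\mathsf T}\big(1,u_j(y)^{\mathsf T}\big)=p_j^{\mathsf T}\big(1,u_j(x)^{\mathsf T}\big).$$

It follows that $u_j(y)=u_j(x)$, and so $s_j(y)=s_j(x)$. □

We next construct multipliers. Finite horizon approximations are easy to find. The difficulty is that their sizes in successive periods may have unbounded ratios, and if this happened infinitely often, no normalization would give a non-zero limit. We show that general position limits the number of such periods.

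Fix $y\in X$ and write $w_j=(s_{j-1}(y),u_j(y))$. Let $k\ge1$. For each $j\ge k$, let $W_j\subseteq\mathbb R^d\times\mathbb R^d$ be a compact $K$-semialgebraic set containing $w_j$, with any stratification as in (F3). A *chain over $[i,L]$* is a sequence of points $(v_j,t_j)\in W_j$, $i\le j\le L$, such that $v_{j+1}=A_jt_j+b_j$ for $i\le j<L$. Its *end* is $A_Lt_L+b_L$.

**3.4 Lemma.** *Let $M\ge k$, and suppose the following holds.*

*$(*)$ For each $L>M$, there are chains over $[M+1,L]$, arbitrarily close to $(w_{M+1},\dots,w_L)$, whose ends are not ends of chains over $[k,L]$.*

*Then $y$ has a non-zero multiplier $p$ such that $p_j=0$ for $j<k$ and*

$$\big(w_j,\ (-p_{j-1},\,p_jA_j)\big)\in N(W_j),\qquad j\ge k.\tag{2}$$

*Proof.* By Lemma 3.1(b), relation (2) for a given $j$ implies (1) for that $j$. It therefore suffices to solve (2).

*Step 1: approximate solutions.* Fix $L>M$ and $0<\varepsilon\le1$. Take a chain $(\hat w_j)_{M<j\le L}$ as in $(*)$, at Euclidean distance less than $\varepsilon^2$ from $(w_j)_{M<j\le L}$. Let $\hat s$ be its end, and put $\hat w_j=w_j$ for $k\le j\le M$.

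For $z\in\prod_{j=k}^LW_j$, with $z_j=(v_j,t_j)$, define the gaps

$$\gamma_j(z)=A_jt_j+b_j-v_{j+1}\quad(k\le j<L),\qquad\gamma_L(z)=A_Lt_L+b_L-\hat s.$$

By $(*)$, the gaps never vanish simultaneously. By compactness, $\max_j|\gamma_j|$ is bounded away from zero. At $\hat w$, all gaps except $\gamma_M$ vanish, and $|\gamma_M(\hat w)|<\varepsilon^2$.

For $\rho>0$, let $z$ minimize

$$\Phi(z)=|\gamma_M(z)|+|z-\hat w|^2+\rho\sum_{j\ne M}|\gamma_j(z)|^2$$

over the product. Since $\Phi(z)\le\Phi(\hat w)<\varepsilon^2$, we have $|z-\hat w|<\varepsilon$, and $|\gamma_j(z)|^2<1/\rho$ for $j\neq M$. For large $\rho$ this forces $\gamma_M(z)\ne0$, so that $\Phi$ is smooth near $z$. Fix such a $\rho$ and put

$$p_{k-1}=0,\qquad p_M=\gamma_M(z)^{\mathsf T}/|\gamma_M(z)|,\qquad p_j=2\rho\,\gamma_j(z)^{\mathsf T}\quad(k\le j\le L,\ j\ne M).$$

The gradient of $\Phi$ with respect to $z_j$ is

$$\nu_j=(-p_{j-1},\,p_jA_j)+2(z_j-\hat w_j)^{\mathsf T},$$

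and minimality gives $(z_j,\nu_j)\in N(W_j)$.

Now let $L=M+n$ and $\varepsilon=1/n$. We obtain sequences with $|p^n_M|=1$ such that, for each fixed $j\ge k$, as $n\to\infty$,

$$(z^n_j,\nu^n_j)\in N(W_j),\qquad z^n_j\to w_j,\qquad\nu^n_j-(-p^n_{j-1},\,p^n_jA_j)\to0.\tag{3}$$

*Step 2: lower bounds.* For $j\ge M$, let $\mu^n_j=\max_{k\le i\le j}|p^n_i|$, so that $\mu^n_j\ge1$. We claim that

$$\liminf_n\ |p^n_j|/\mu^n_j>0.\tag{4}$$

If not, then along a subsequence $(p^n_i/\mu^n_j)_{k\le i\le j}$ converges to a non-zero sequence whose last term is zero. Each $N(W_i)$ is closed and invariant under scaling of the normal vector. Hence, by (3), the limit satisfies (2) up to period $j$. Preceded by zeros, it is a multiplier of $y$ through period $j$. This contradicts the last assertion of Lemma 3.2.

By (4), for each $j\ge M$ the norms $|p^n_j|$ are eventually bounded away from zero. Passing to a diagonal subsequence, we may also assume that

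$$\frac{p^n_j}{|p^n_j|}\to\omega_j\quad(j\ge M),\qquad\frac{|p^n_{j-1}|}{|p^n_jA_j|}\to\lambda_j\in[0,\infty)\quad(j>M).$$

*Step 3: at most $2d-1$ of the $\lambda_j$ are zero.* For $j>M$, consider the $K$-semialgebraic set

$$\Lambda_j=\big\{(w,\alpha,\beta,\lambda):|\alpha|=|\beta|=1,\ \lambda>0,\ \big(w,(-\lambda\alpha,\beta)\big)\in N(W_j)\big\}.$$

The mapping $(w,\alpha,\beta,\lambda,r)\mapsto(w,r(-\lambda\alpha,\beta))$ is a semialgebraic injection of $\Lambda_j\times(0,\infty)$ into $N(W_j)$. Hence $\dim\Lambda_j\le2d-1$.

Put $\beta_j=\omega_jA_j/|\omega_jA_j|$ and $\zeta_j=(w_j,\omega_{j-1},\beta_j,\lambda_j)$. By (3), the two halves of $\nu^n_j$ differ by $o(1)$ from $-p^n_{j-1}$ and $p^n_jA_j$, which are bounded away from zero. So their directions tend to $-\omega_{j-1}$ and $\beta_j$, and the ratio of their norms tends to $\lambda_j$. Thus $\zeta_j\in\overline{\Lambda_j}$. If $\lambda_j=0$, then $\zeta_j\in\overline{\Lambda_j}\setminus\Lambda_j$.

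By (F2) and Lemma 3.1(a), the transcendence degree of $K(\zeta_j)$ over $K$ is at most $2d-1$, and at most $2d-2$ if $\lambda_j=0$. Suppose $\ell$ of the numbers $\lambda_{M+1},\dots,\lambda_L$ are zero. Then the field $E=K(\zeta_{M+1},\dots,\zeta_L)$ has transcendence degree at most $(2d-1)(L-M)-\ell$ over $K$.

For $M<j<L$, the coordinates of $u_j(y)$, $s_j(y)$, $\omega_j$ and $\beta_j$ lie in $E$. The pair $(A_j,b_j)$ satisfies

$$A_ju_j(y)+b_j=s_j(y),\qquad\omega_jA_j\in\mathbb R\beta_j.$$

These are $d+(d-1)$ independent linear equations in the $q=d^2+d$ entries of $(A_j,b_j)$, with coefficients in $E$. So these entries have transcendence degree at most $q-(2d-1)$ over $E$. But the entries of all $L-M-1$ such periods are algebraically independent over $K$. Therefore

$$(L-M-1)\,q\ \le\ (2d-1)(L-M)-\ell+(L-M-1)\big(q-(2d-1)\big),\tag{5}$$

which reduces to $\ell\le2d-1$.

*Step 4: passage to the limit.* Choose $M'\ge M$ with $\lambda_j>0$ for all $j>M'$. For each $j\ge k$, the vectors $p^n_j/|p^n_{M'}|$ are bounded as $n\to\infty$. For $j\le M'$ this follows from (4). For $j>M'$ it follows by induction, because $\lambda_j>0$ and $A_j$ is invertible. A diagonal subsequence converges to a sequence $p$ with $|p_{M'}|=1$. By (3), and since $|p^n_{M'}|$ is bounded away from zero, $p$ satisfies (2). □

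We call $y\in X$ an *improvement* of $x\in X$ if, for some $M$,

$$s_M(y)=s_M(x),\qquad y_j=x_j\ \text{ for }j>M,\qquad\eta:=C_M(x)-C_M(y)>0.$$

These conditions then hold, with the same $\eta$, for every larger $M$.

**3.5 Lemma.** *Every improvement of a limit strategy has a non-zero multiplier.*

*Proof.* Let $x$ be a limit strategy with approximating sequence $x^n$, and let $y$, $M$ and $\eta$ be as above. For each $j$, choose a closed box $B_j$ with rational vertices which contains $(s_{j-1}(y),y_j)$ in its interior. Take it so small that $c_j$ varies by less than $\eta2^{-j-1}$ on $D_j\cap B_j$. Put

$$W_j=\{(s,g_j(s,a)):(s,a)\in D_j\cap B_j\}.$$

These sets are compact and $K$-semialgebraic.

Fix $L>M$. Every chain over $[1,L]$ comes from a member of $F_L$ of cost at most $C_L(y)+\eta/2$. Hence its end $s$ satisfies

$$Q_L(s)\le C_L(x)-\eta/2.\tag{6}$$

For large $n$, the pairs $(s_{j-1}(x^n),u_j(x^n))$, $M<j\le L$, form a chain over $[M+1,L]$. These chains converge to $(w_{M+1},\dots,w_L)$. Their ends satisfy

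$$Q_L(s_L(x^n))=C_L(x^n)-\Delta_L(x^n)\to C_L(x),$$

so they violate (6) for large $n$. Thus $(*)$ holds with $k=1$, and Lemma 3.4 applies. □

We now drop the assumption of normal form and state our main theorem.

**3.6 Theorem.** *Let the $D_j$ be compact and semialgebraic, let the $g_j$ be continuous and semialgebraic, and suppose the dynamics are in general position along an infinite set $J$. Then, for every feasible initial state and every sequence of continuous costs:*

*(a) an efficient strategy exists;*

*(b) for each limit strategy $x$, there is an efficient strategy $x^*$ with $s_j(x^*)=s_j(x)$ for all but finitely many $j\in J$.*

*In particular, this holds for almost every choice of $(A_j,b_j)_{j\in J}$, with an exceptional set that depends on neither the initial state nor the costs.*

*Proof.* By Lemmas 2.1, 2.2 and 2.4, it suffices to prove (b) for a problem in normal form. Let $T$ be given by Lemma 3.3. By Lemmas 3.3 and 3.5, every improvement of $x$ passes through $s_j(x)$ for all $j\ge T$.

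Let $x^*$ reach $s_T(x)$ at least cost. In each period $j>T$, let it use a cheapest action leading from $s_{j-1}(x)$ to $s_j(x)$. These choices exist by compactness. For $L\ge T$, the strategy $x^*$ minimizes $C_L$ among strategies passing through $s_T(x),\dots,s_L(x)$. In particular, $C_L(x^*)\le C_L(x)$.

Suppose that some $z\in F_L$, with $L\ge T$, reaches $s_L(x)$ and has $C_L(z)<C_L(x^*)$. Then $z$ followed by $x_{L+1},x_{L+2},\dots$ is an improvement of $x$. So $z$ passes through $s_T(x),\dots,s_L(x)$, which contradicts the minimality of $x^*$. Hence $\Delta_L(x^*)=0$ for all $L\ge T$, and $x^*$ is efficient. □

*Remark.* If $J$ contains every period, then $C_L(x^*)\le C_L(x)$ for all large $L$. Thus $x^*$ is average optimal whenever $x$ is. When the costs are uniformly bounded, part (b) also applies to limits of discounted optima as the discount factor tends to 1. Indeed, a discounted optimum is efficient for the discounted costs, and these converge uniformly to $c_j$ in each period. The proof gives no bound on $T$.

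With one state variable, the $A_j$ need not be perturbed.

**3.7 Theorem.** *Let $d=1$, and let $D_j$ and $g_j$ be as in Theorem 3.6. Let $J$ be infinite, with $A_j=1$ for all $j$ and $b_j=0$ for $j\notin J$. Suppose the $b_j$, $j\in J$, are algebraically independent over $K_0$, as they are for almost every choice. Then an efficient strategy exists for every feasible initial state and every sequence of continuous costs.*

*Proof.* We first record what remains of the preceding lemmas when only the $b_j$ are algebraically independent.

- The reduction in Lemma 2.4 is unchanged, and we assume it has been made.
- Lemma 3.2 holds with $e_j(y,p)$ replaced by $p_j$.
- With the same replacement, the proof of Lemma 3.3 gives its conclusion $p_j\ne0$ for $j\ge T$.
- Lemma 3.4 holds as stated. Step 2 uses only the last assertion of Lemma 3.2. In Step 3 we have $b_j=s_j(y)-u_j(y)\in E$, so (5) holds with $q=1$.

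Let $x$ be a limit strategy and let $T$ be the corresponding period. For $k\ge T$, let $Z_k$ be the finite set given by (F4) for $\sigma_k$. We claim that every improvement $y$ of $x$ satisfies

$$s_k(y)\in Z_k\qquad\text{for all }k\ge T.\tag{7}$$

Suppose $s_k(y)\notin Z_k$ for some $k\ge T$. Take $M\ge k$ and $\eta$ as in the definition of an improvement. By (F4), there is a neighborhood $U$ of $s_k(y)$ in $\mathbb R$, all of whose points are reached in period $k$ at cost less than $C_k(y)+\eta/4$.

Let $W_k\subseteq\mathbb R^2$ be a box with rational vertices, stratified by its faces, which contains $w_k$ in its interior. Take it so small that $t+b_k\in U$ for all $(v,t)\in W_k$. For $j>k$, define $W_j$ as in Lemma 3.5. The end of every chain over $[k,L]$, $L>M$, again satisfies (6), so $(*)$ follows as before.

Lemma 3.4 now gives a non-zero multiplier of $y$ satisfying (2). The only normal vector at the interior point $w_k$ is zero, so $p_k=0$. This contradicts the choice of $T$ and proves (7).

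If $x$ is efficient, we are done. Otherwise $\Delta_L(x)>0$ for all large $L$. For such $L$, let $z^L\in F_L$ reach $s_L(x)$ at least cost. Followed by the tail of $x$, it is an improvement of $x$. By (7), $s_k(z^L)\in Z_k$ for $T\le k\le L$.

Along a subsequence, the $z^L$ converge componentwise to some $z\in X$. Since $Z_k$ is finite, $s_k(z^L)=s_k(z)$ eventually along this subsequence, for each $k\ge T$. Hence

$$C_k(z)=\lim_LC_k(z^L)=\lim_LQ_k(s_k(z^L))=Q_k(s_k(z)),$$

and $z$ is efficient. □

Theorem 3.7 does not extend to two state variables, even for rational mixed-integer linear constraints.

**3.8 Example.** Let $d=2$ and $A_j=I$, and let the $b_j$ be independent and uniform on $[0,1]^2$. Fix an integer $r\ge1$. Put $k_1=1$ and, for $j\ge2$,

$$k_j=2^{j+r}k_{j-1},\qquad H_j=\mathbb Z+[0,1/k_j].$$

Let $O_1=[0,1]^2$ and $O_2=[3,4]\times[0,1]$. We call the disjoint sets $O_i+[0,1]^2$, $i=1,2$, the two *lanes*.

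In period 1, choose a lane $i$ and a number $t\in[0,1]$, at cost $t$. The output is $(t,0)$ if $i=1$, and $(3,t)$ if $i=2$. In period $j\ge2$, from a state $s$ in lane $i$, choose an output $u\in s+k_j^{-1}\mathbb Z^2$ in one of two ways:

- *stay:* $u\in O_i$, at cost $0$;
- *switch:* $u\in O_{3-i}$, at cost $-j$, allowed only if the $i$-th coordinate of $s$ lies in $H_j$.

Staying is always possible, even with $u-s\in\mathbb Z^2$. We show that $X^e=\emptyset$ with probability at least $1-2^{-r}$.

Let $\bar b_j=b_1+\dots+b_j$. For each coordinate $i$ and each $j\ge2$, the coset $\bar b^{(i)}_{j-1}+k_{j-1}^{-1}\mathbb Z$ meets $H_j$ with probability $2^{-j-r}$. So with probability at least $1-2^{-r}$, none of these events occurs. Assume this.

Modulo $k_j^{-1}\mathbb Z^2$, a strategy beginning with $(i,t)$ has state $s_j$ equal to $\bar b_j$ with $t$ added to its $i$-th coordinate. Having left lane $i$, it can never return, because the coordinate then tested does not involve $t$. Hence every strategy $x$ switches at most once. There are three cases.

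1. *$x$ switches once.* For large $j$, choose $t'\in[0,1]$ with $t'\equiv t$ modulo $1/k_j$ and $t'+\bar b^{(i)}_{j-1}\in H_j$. Begin with $(i,t')$, stay with integer displacements, and switch in period $j$ to the output $u_j(x)$. This costs at most $1-j$, which is less than $C_j(x)$ for large $j$.
2. *$x$ never switches and $t=0$.* Use the same construction, beginning in the other lane with $t'\equiv0$ modulo $1/k_j$.
3. *$x$ never switches and $t>0$.* For large $j$, begin with $(i,t-1/k_j)$, stay in lane $i$, and choose the output $u_j(x)$ in period $j$. This saves $1/k_j$.

In each case $x$ is not efficient. By rescaling the states, the $b_j$ can be made as small as desired.

## 4. Application to Production Planning with Set-ups

Existence is proved in [14] for a single product with unlimited production capacity and costs continuous in the quantity produced. That model excludes capacities and set-up charges. We allow both, for $d$ products. Suppose that:

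- $y_j\in\mathbb R^d$ is the production vector in period $j$;
- $a_j$ is a vector of auxiliary decisions, such as set-up indicators, numbers of batches, or price brackets;
- $(y_j,a_j)$ must lie in a compact semialgebraic set $Y_j$, such as the solution set of a bounded mixed-integer linear system;
- the inventory $s_j$, $j\ge0$, must lie in a compact semialgebraic set $S_j$, with negative components denoting backlogs;
- $\delta_j\in\mathbb R^d$ is the demand in period $j$;
- $A_j$ is a carry-over matrix, describing spoilage and conversion between products;
- production costs are continuous on $Y_j$, and holding costs are continuous on $S_j$.

Inventory evolves by

$$s_j=A_j(s_{j-1}+y_j)-\delta_j.$$

For one product, a capacity $\kappa_j$ with a set-up charge is modeled by $a_j\in\{0,1\}$ and $0\le y_j\le\kappa_ja_j$. The charge is a multiple of $a_j$, so it is continuous on $Y_j$.

**4.1 Theorem.** *Fix the compact semialgebraic sets $Y_j$ and $S_j$.*

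*(a) Let $d=1$, and fix the $A_j$ arbitrarily, for example $A_j=1$. For almost every demand sequence, an efficient plan exists for every feasible initial inventory and all continuous costs.*

*(b) For any $d$, the same conclusion holds for almost every sequence $(A_j,\delta_j)$, where all entries of the $A_j$ are varied.*

*In both cases it suffices to vary these coefficients in infinitely many periods, the rest being fixed arbitrarily.*

*Proof.* Take $D_j=S_{j-1}\times Y_j$, with nominal transition $s_{j-1}+y_j$ and $b_j=-\delta_j$. Charge the cost of holding $s_{j-1}$ in period $j$. This does not affect comparisons between plans that reach the same inventory. Absorb all fixed coefficients into the $g_j$, and hence into $K_0$. Then (a) follows from Theorem 3.7, and (b) from Theorem 3.6. □

The exceptional set in (a) can be non-empty in the classical model.

**4.2 Theorem.** *There is a feasible single product lot sizing problem with no efficient plan. It has bounded rational data, production and storage capacities, set-up costs and linear production costs. It has no spoilage, backlogging or holding costs.*

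*Proof.* Let $s_0=0$ and $\varepsilon_n=2^{-n}$. For $n\ge1$, periods $2n$ and $2n+1$ form *stage* $n$. The data are as follows.

| Period | Demand | Capacity | Storage limit | Set-up cost | Unit cost |
|---|---|---|---|---|---|
| $1$ | $0$ | $1$ | $\varepsilon_1$ | $0$ | $1$ |
| $2n$ | $0$ | $1$ | $2$ | $2$ | $0$ |
| $2n+1$ | $1+\varepsilon_n$ | $1+\varepsilon_n$ | $\varepsilon_{n+1}$ | $3$ | $0$ |

Producing exactly the demand in each period is feasible. Stage $n$ is entered with stock at most $\varepsilon_n$, so it requires at least one set-up. Subtract 3 from the cost of each stage. There are then three kinds of stage.

- An *early* stage sets up only in period $2n$, and costs $-1$. It must be entered with stock exactly $\varepsilon_n$, and it leaves no stock.
- A *late* stage sets up only in period $2n+1$, and costs $0$. It can preserve the stock, subject to the storage limit, but cannot increase it.
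- A *double* stage sets up in both periods, and costs $2$.

If the first $n$ stages include $e$ early and $m$ double stages, their cost together with that of period 1 is $y_1-e+2m$. After an early stage, only a double stage can restore positive stock. Hence $e\le m+1$, and $e\le m$ if the final stock is positive.

Consider first the plans which end stage $n$ with no stock. Their cost is non-negative unless $m=0$ and $e=1$. In that case $y_1\ge\varepsilon_n$ and the cost is $y_1-1$. The value $\varepsilon_n-1$ is attained by carrying $\varepsilon_n$ units to stage $n$. So every least cost plan of this kind has $y_1=\varepsilon_n$.

Consider next the plans which end stage $n$ with stock $t\in(0,\varepsilon_{n+1}]$. Their cost is at least $1$ unless $m=e=0$. In that case $y_1\ge t$ and the cost is $y_1$. The value $t$ is attained by carrying $t$ units throughout. So every least cost plan of this kind has $y_1=t$.

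An efficient plan would therefore satisfy $0<y_1\le\varepsilon_n$ for every $n$, which is impossible. □

## References

1. Agrachev, A. and P. W. Y. Lee. 2010. Continuity of optimal control costs and its application to weak KAM theory. *Calculus of Variations and Partial Differential Equations.* **39** 213-232.
2. Ax, J. 1971. On Schanuel's conjectures. *Annals of Mathematics.* **93** 252-268.
3. Bochnak, J., M. Coste and M.-F. Roy. 1998. *Real Algebraic Geometry.* Springer-Verlag, Berlin.
4. Carlson, D. A., A. Haurie and A. Leizarowitz. 1991. *Infinite Horizon Optimal Control: Deterministic and Stochastic Systems, 2nd ed.* Springer-Verlag, New York.
5. Chitour, Y., F. Jean and E. Trélat. 2008. Singular trajectories of control-affine systems. *SIAM Journal on Control and Optimization.* **47** 1078-1095.
6. Drusvyatskiy, D., A. D. Ioffe and A. S. Lewis. 2016. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization.* **26** 513-534.
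7. Halkin, H. 1974. Necessary conditions for optimal control problems with infinite horizons. *Econometrica.* **42** 267-272.
8. Kleiman, S. L. 1974. The transversality of a general translate. *Compositio Mathematica.* **28** 287-297.
9. Lang, S. 2002. *Algebra, revised 3rd ed.* Springer-Verlag, New York.
10. Mordukhovich, B. S. 2006. *Variational Analysis and Generalized Differentiation I.* Springer-Verlag, Berlin.
11. Palladino, M. and F. Rampazzo. 2019. A geometrically based criterion to avoid infimum-gaps in optimal control. arXiv:1909.05385.
12. Ryan, S. M., J. C. Bean and R. L. Smith. 1992. A tie-breaking algorithm for discrete infinite horizon optimization. *Operations Research.* **40** S117-S126.
13. Schochetman, I. E. and R. L. Smith. 1998. Existence and discovery of average optimal solutions in deterministic infinite horizon optimization. *Mathematics of Operations Research.* **23** 416-432.
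14. Schochetman, I. E. and R. L. Smith. 2005. Existence of efficient solutions in infinite horizon optimization under continuous and discrete controls. *Operations Research Letters.* **33** 97-104.
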